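\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\JKL}{J_{\mathrm{KL}}}
\allowdisplaybreaks

\title{Sharp Conditions for the Perturbation Resilience of\\ Projected Scaled Gradient Methods and of the EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Censor and Jiang proved that projected scaled gradient (PSG) methods are resilient to bounded perturbations when the objective is strongly convex and the differences between the scaled and unscaled gradients are summable. The second hypothesis fails for the Expectation-Maximization (EM) algorithm unless the gradient vanishes at the limit. We remove both hypotheses. On a box, with a separable scaling that vanishes at most linearly at the boundary, bounded PSG iterates with Armijo-type stepsizes converge for every smooth convex objective and all summable perturbations. Linear vanishing, which is the behavior of the EM scaling, is the exact threshold. In particular, the EM algorithm converges under all bounded perturbations that keep it defined. Its limit can fail to be a minimizer, and for two natural safeguards we determine exactly which parameters exclude this failure.
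\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\text{minimize } J(x)\quad\text{subject to } x\in\Omega,
\end{equation}
with a differentiable convex function $J$ and a closed convex set $\Omega\subseteq\R^n$. The projected scaled gradient (PSG) method for it is the iteration
\begin{equation}\label{eq:psg}
x^{k+1}=P_\Omega\bigl(x^k-\tau_kD(x^k)\nabla J(x^k)\bigr),
\end{equation}
in which $P_\Omega$ is the Euclidean projection and $D(x)$ is diagonal. Two standard methods of image reconstruction have this form on the nonnegative orthant. In the projected Landweber method $D$ is constant. In the Expectation-Maximization (EM) algorithm \cite{VSK} the $j$th diagonal entry of $D(x)$ is proportional to $x_j$.

The superiorization methodology \cite{CDH,HGDC} inserts summable perturbations between the steps of such a method in order to reduce a secondary criterion, such as total variation. It relies on the method being \emph{bounded perturbation resilient}: the perturbed iterates should still converge to a solution. With superiorized EM as their motivation, Jin, Censor and Jiang \cite[Theorems 3.2 and 4.1]{JCJ} proved this for \eqref{eq:psg}. They assumed that $J$ is strongly convex with a Lipschitz gradient, that the stepsizes are bounded away from zero, and that
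\begin{equation}\label{eq:theta}
\sum_{k=0}^\infty\|\theta^k\|<\infty,\qquad \theta^k:=\nabla J(x^k)-D(x^k)\nabla J(x^k).
\end{equation}
Their resilience theorem also requires a bounded $\Omega$. Xu \cite{Xu} removed strong convexity and obtained weak convergence in Hilbert space, while keeping \eqref{eq:theta}. Proximal versions are studied in \cite{GCG}.

Hypothesis \eqref{eq:theta} turns the scaling itself into a summable error of the ordinary gradient projection method. For a convergent EM sequence, however, $\theta^k$ tends to the gradient of $J$ at the limit. So \eqref{eq:theta} fails as soon as one nonnegativity constraint has a nonzero multiplier, even without perturbations.

Other work addresses EM-type methods directly. Luo and Zhou \cite[Theorem 2.3]{LZ} prove convergence of perturbed EM under an inequality that is imposed at every step, forces the objective to decrease, and involves the unknown limit. They leave bounded perturbation resilience open. Helou, Zibetti and Miqueles \cite{HZM} superiorize incremental methods with diminishing stepsizes, a regime that does not include the unit step of EM. Inexact Bregman methods such as \cite{Eckstein} admit errors in the dual variable, which for the entropy are relative errors. The perturbations of superiorization are additive, and may be arbitrarily large relative to a coordinate that tends to zero.

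We determine what happens without \eqref{eq:theta} for scalings $D(x)=\diag\{d_j(x_j)\}$ on boxes. This class contains both families of scalings in \cite[Theorem 4.1]{JCJ}. The results are as follows.

\begin{enumerate}
\item If each $d_j$ vanishes at most linearly at the boundary, then every bounded, summably perturbed PSG sequence with Armijo-type steps converges (Theorem~\ref{thm:main}). The objective need only be convex and continuously differentiable, and the stepsizes may tend to zero. We allow an additional unscaled block with an arbitrary convex constraint, so the theorems of \cite{JCJ} are included.
\item The growth condition is necessary (Theorem~\ref{thm:div}). For example, on the orthant with $D(x)=\diag\{x_j^\nu\}$, the method is resilient for $\nu=0$. For $0<\nu\le1$ it always converges, but possibly to a non-solution. For $\nu>1$ it can diverge.
\item The EM algorithm converges under all bounded perturbations that keep it defined, with no rank, consistency or boundedness assumption (Theorem~\ref{thm:em}). Suppose that the $k$th perturbation retains at least a fraction $\rho_k$ of each coordinate. This guarantees an optimal limit if and only if $\limsup_k(\rho_0\cdots\rho_{k-1})^{1/k}=1$. Adding a gradient step of size $\eps_k\downarrow0$ to EM gives resilience, with no such restriction on the perturbations, if and only if $\sum_k\eps_k=\infty$.
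\end{enumerate}

Our Lyapunov function is the Bregman distance associated with the scaling. Its use is classical for EM \cite{CT,VSK}, for multiplicative methods \cite{Eggermont} and for Hessian gradient flows \cite{ABB}, and we combine it with a standard quasi-Fej\'er argument \cite{Combettes}. It is also known that degenerate scalings have spurious fixed points; see \cite{ChenSo} for a discussion and for recent results on the unperturbed entropic method. The difficulty here is that additive perturbations can drive the iterates to such a point, so that the Bregman distance to a minimizer is useless. We work instead near a cluster point that need not be optimal. The iterates may then have lower objective values than the reference point, which breaks the usual Fej\'er inequality. The main new step, Proposition~\ref{prop:locked}, bounds this defect by the descent made in the same iteration.

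Section~\ref{sec:psg} describes the class of methods. Section~\ref{sec:conv} proves convergence under outer perturbations and the necessity of the growth condition. Section~\ref{sec:bpr} derives the results on bounded perturbation resilience, including those for EM.

\section{Projected Scaled Gradient Methods with Separable Scalings}\label{sec:psg}

Throughout the paper,
\begin{equation}\label{eq:omega}
\Omega=I_1\times\dots\times I_r\times C,\qquad 0\le r\le n,
\end{equation}
where the $I_j$ are closed, possibly unbounded, intervals with nonempty interior and $C\subseteq\R^{n-r}$ is nonempty, closed and convex. We call the factors in \eqref{eq:omega} \emph{blocks}. The function $J$ is continuously differentiable on an open convex set $U$ and convex on $\Theta:=\Omega\cap U\ne\emptyset$. We regard $J$ as $+\infty$ outside $U$, and write $S$ for its set of minimizers on $\Theta$.

\begin{definition}
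A \emph{profile} on an interval $I$ is a continuous function $d:I\to[0,\infty)$ with two properties. It is positive and locally Lipschitz in the interior of $I$. For each finite endpoint $\bar t$ there is $\Lambda\ge0$ such that $d(t)+\Lambda|t-\bar t|$ is a nondecreasing function of $|t-\bar t|$ near $\bar t$.
\end{definition}

The second property holds if $d$ is Lipschitz near $\bar t$ or increases away from $\bar t$. Thus $t^\nu$ is a profile on $[0,\infty)$ for every $\nu\ge0$, and $t(1-t)$ is a profile on $[0,1]$. Given profiles $d_j$ on $I_j$ and a nonincreasing sequence of \emph{shifts} $\eps_k\ge0$ with limit zero, put
\begin{align}
D(x)&:=\diag\{d_1(x_1),\dots,d_r(x_r),1,\dots,1\},\notag\\
D_k(x)&:=\diag\{d_1(x_1)+\eps_k,\dots,d_r(x_r)+\eps_k,1,\dots,1\},\notag\\
T_k(x)&:=P_\Omega\bigl(x-\tau_kD_k(x)\nabla J(x)\bigr),\qquad x\in\Theta.\label{eq:T}
\end{align}
The method \eqref{eq:psg} is the case $\eps_k\equiv0$. Positive shifts will serve only as a safeguard.

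Some compatibility between $\Omega$ and $D$ is needed even without perturbations, as is well known for two-metric methods \cite{GB}. For $\Omega=\{x_1+x_2\ge1\}$, $J(x)=\frac12\|x\|^2$ and $D=\diag\{1,2\}$, the iteration fixes $(\frac23,\frac13)$ and moves the minimizer $(\frac12,\frac12)$. This is why the block $C$ is left unscaled.

For any positive stepsize, the fixed points of \eqref{eq:psg} form the set
\[
F:=\{\bar x\in\Theta\mid \ip{D(\bar x)\nabla J(\bar x)}{x-\bar x}\ge0\text{ for all }x\in\Omega\}.
\]
For $\bar x\in F$, call an index $j\le r$ \emph{locked} if $\partial_jJ(\bar x)(t-\bar x_j)<0$ for some $t\in I_j$. Let $Z(\bar x)$ be the set of locked indices. The inequality defining $F$ holds in each block separately. Hence, for $j\in Z(\bar x)$, we have $d_j(\bar x_j)=0$, the point $\bar x_j$ is an endpoint of $I_j$, and $-\partial_jJ(\bar x)$ is nonzero and points into $I_j$. All other blocks contribute nonnegative terms to $\ip{\nabla J(\bar x)}{x-\bar x}$. By convexity,
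\begin{equation}\label{eq:face}
J(\bar x)-J(x)\le\sum_{j\in Z(\bar x)}|\partial_jJ(\bar x)|\,|x_j-\bar x_j|\qquad(x\in\Theta).
\end{equation}
So $\bar x$ minimizes $J$ on the face obtained by fixing its locked coordinates, and $\bar x\in S$ if no index is locked.

\subsection{Landweber-type Scalings}

For a weighted least-squares objective on $\Omega=\R^n_+$, the constant profiles $d_j\equiv1/s_j$, $s_j>0$, give the diagonally preconditioned projected Landweber method. These profiles have no zeros, so no index can be locked.

\subsection{EM-type Scalings}\label{sec:emdef}

The profiles $d_j(t)=t/\hat s_j$, $\hat s_j>0$, on $\Omega=\R^n_+$ give the generalized EM-type methods of \cite{JCJ}. To obtain EM itself, let $A$ be a nonnegative $m\times n$ matrix with nonzero rows $a^i$ and positive column sums $s_j$, and let $b\in\R^m_+$. The Kullback--Leibler objective is
\[
\JKL(x)=\sum_{i:\,b_i>0}b_i\log\frac{b_i}{\ip{a^i}{x}}+\sum_{i=1}^m\bigl(\ip{a^i}{x}-b_i\bigr)
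\]
on $U=\{x\mid \ip{a^i}{x}>0\text{ whenever }b_i>0\}$. The EM map $E$ is defined on $\Theta$ by
\[
E(x)_j:=x_jf_j(x),\qquad f_j(x):=\frac1{s_j}\sum_{i:\,b_i>0}\frac{a^i_jb_i}{\ip{a^i}{x}}=1-\frac{\partial_j\JKL(x)}{s_j}.
\]
With $d_j(t)=t/s_j$ and $\tau_k\equiv1$ we get $T_k=E_{\eps_k}$, where
\begin{equation}\label{eq:Eeps}
E_\eps(x):=P_{\R^n_+}\bigl(E(x)-\eps\nabla\JKL(x)\bigr),\qquad E_0=E.
\end{equation}
EM updates with fixed shifts of this kind were used by Fessler and Hero \cite{FH} for acceleration.

Here $F=\{x\in\Theta\mid D(x)\nabla\JKL(x)=0\}$ is the fixed point set of $E$. Therefore $x^k\to\bar x\in F$ implies $\theta^k\to\nabla\JKL(\bar x)$, as claimed in the introduction.

\section{Convergence of the PSG Method under Outer Perturbations}\label{sec:conv}

A \emph{perturbed orbit} is a sequence $\{y^k\}_{k=0}^\infty\subseteq\Theta$ such that
\begin{equation}\label{eq:orbit}
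y^{k+1}=T_k(y^k)+p^k,\qquad\sum_{k=0}^\infty\|p^k\|<\infty.
\end{equation}
Since $P_\Omega$ is nonexpansive, this covers the outer perturbations of \cite{JCJ}, which are summable vectors $e^k$ added inside the projection in \eqref{eq:T}. We write
\[
q^k:=T_k(y^k)-y^k,\qquad\delta_k:=-\ip{\nabla J(y^k)}{q^k}.
\]

\subsection{Preliminary Results}

We use two conditions. The first concerns only the scaling, and holds for both families of Section~\ref{sec:psg}.

\begin{condition}\label{cond:growth}
For every $j\le r$ and every finite endpoint $\bar t$ of $I_j$,
\[
\liminf_{t\to\bar t}\frac{d_j(t)}{|t-\bar t|}>0.
\]
\end{condition}

The second asks for boundedness and for the Armijo inequality at the unperturbed part of each step. It will be verified in Lemmas~\ref{lem:verify} and~\ref{lem:em}.

\begin{condition}\label{cond:armijo}
The sequence $\{y^k\}$ lies in a compact subset of $\Theta$. The stepsizes are positive, $\bar\tau:=\sup_k\tau_k<\infty$ and $\sum_k\tau_k=\infty$. For some $\sigma\in(0,1)$ and all large $k$,
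\begin{equation}\label{eq:armijo}
J(T_k(y^k))\le J(y^k)-\sigma\delta_k.
\end{equation}
\end{condition}

The first lemma is the projection inequality, written for one block.

\begin{lemma}\label{lem:proj}
Let $y\in\Theta$, $g=\nabla J(y)$ and $q=T_k(y)-y$. For a block $B$, let $\lambda_B$ be the diagonal entry of $D_k(y)$ on $B$, and let $\delta_B=-\ip{g_B}{q_B}$. Then, for all $x\in\Omega$,
\begin{equation}\label{eq:proj1}
\ip{q_B}{y_B-x_B}+\|q_B\|^2\le\tau_k\lambda_B\bigl(\ip{g_B}{x_B-y_B}+\delta_B\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:proj2}
\|q_B\|^2\le\tau_k\lambda_B\delta_B\qquad\text{and}\qquad\delta_B\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The projection acts blockwise, so $\ip{q_B+\tau_k\lambda_Bg_B}{y_B+q_B-x_B}\le0$. This is \eqref{eq:proj1}. The choice $x=y$ gives the first part of \eqref{eq:proj2}, and the second follows if $\lambda_B>0$. If $\lambda_B=0$, then $q_B=0$ and $\delta_B=0$.
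\end{proof}

Summing over the blocks, we see that $\delta_k\ge0$ and
\begin{equation}\label{eq:qdelta}
\|q^k\|^2\le\tau_k\|D_k(y^k)\|\,\delta_k.
\end{equation}

The second lemma is due to Gafni and Bertsekas \cite[Lemma 1]{GB}; it is also stated in \cite[Lemma 3.3]{JCJ}.

\begin{lemma}\label{lem:GB}
For $y\in\Omega$ and $w\in\R^n$, the function $t\mapsto\|P_\Omega(y+tw)-y\|/t$ is nonincreasing on $(0,\infty)$.
\end{lemma}

The third lemma provides the one-dimensional terms of the Lyapunov function. Condition~\ref{cond:growth} makes them Lipschitz, which is what additive perturbations require.

\begin{lemma}\label{lem:psi}
Let $d$ be a profile on $I$ that satisfies Condition~\ref{cond:growth}, and let $\bar t\in I$. There are $M\ge1$ and a compact interval $N$, which is a neighborhood of $\bar t$ in $I$ and contains no endpoint of $I$ other than possibly $\bar t$, such that
\begin{equation}\label{eq:linear}
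|t-\bar t|\le Md(t)\qquad(t\in N),
\end{equation}
and such that the functions
\[
\psi_\eps(t):=\int_{\bar t}^t\frac{u-\bar t}{d(u)+\eps}\,du\qquad(t\in N,\ \eps\ge0)
\]
have the following properties.
\begin{description}
\item[(i)] $\psi_\eps$ is $M$-Lipschitz, and $\psi_\eps(t)\ge(t-\bar t)^2/\bigl(2(\eps+\max_Nd)\bigr)$.
\item[(ii)] If $t,t+q\in N$ and $\lambda:=d(t)+\eps>0$, then $\psi_\eps(t+q)-\psi_\eps(t)\le\bigl((t-\bar t)q+Mq^2\bigr)/\lambda$.
\item[(iii)] $\sum_k\max_N|\psi_{\eps_{k+1}}-\psi_{\eps_k}|<\infty$.
\end{description}
\end{lemma}

\begin{proof}
For small $N$ there is $M_0$ with $|u-\bar t|\le M_0d(u)$ on $N$. This follows from positivity of $d$ if $\bar t$ is interior, and from Condition~\ref{cond:growth} otherwise. Hence the integrand $w_\eps(u):=(u-\bar t)/(d(u)+\eps)$, $u\neq\bar t$, satisfies $|w_\eps|\le M_0$. This gives the Lipschitz bound in (i). The lower bound follows by replacing $d(u)$ with $\max_Nd$.

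For (ii), we shrink $N$ so that, for some $\Lambda\ge0$ and all $t,u\in N$ with $u\ne\bar t$,
\begin{equation}\label{eq:onesided}
w_\eps(u)\,\bigl(d(t)-d(u)\bigr)\operatorname{sgn}(u-t)\le M_0\Lambda|u-t|.
\end{equation}
If $\bar t$ is interior, take for $\Lambda$ a Lipschitz constant of $d$ on $N$. If $\bar t$ is a left endpoint, \eqref{eq:onesided} holds because $w_\eps\ge0$ and $d(u)+\Lambda u$ is nondecreasing. A right endpoint is symmetric. Now integrate the identity
\[
\lambda w_\eps(u)=(u-\bar t)+w_\eps(u)\bigl(d(t)-d(u)\bigr)
\]
from $t$ to $t+q$. By \eqref{eq:onesided}, the integral is at most $(t-\bar t)q+\frac12(1+M_0\Lambda)q^2$. So we may take $M=\max\{M_0,1+M_0\Lambda\}$.

Finally, $|w_{\eps_k}|$ is nondecreasing in $k$. The $k$th term in (iii) is therefore at most $\int_N(|w_{\eps_{k+1}}|-|w_{\eps_k}|)\,du$. These integrals telescope, and their sum is at most $M_0$ times the length of $N$.
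\end{proof}

The fourth lemma derives Condition~\ref{cond:armijo} from assumptions that can be checked in advance.

\begin{lemma}\label{lem:verify}
Suppose that $\Omega\subseteq U$, that $\nabla J$ is $L$-Lipschitz on $\Omega$, and that $S$ is nonempty and bounded. Fix $\sigma\in(0,1)$, and let the stepsizes of a perturbed orbit obey one of two rules.
\begin{description}
\item[(A)] They are positive and bounded, $\sum_k\tau_k=\infty$, and $\tau_k\|D_k(y^k)\|\le2(1-\sigma)/L$.
\item[(B)] For a fixed $\hat\tau>0$, $\tau_k$ is the largest of $\hat\tau,\hat\tau/2,\hat\tau/4,\dots$ for which \eqref{eq:armijo} holds.
\end{description}
Then the orbit satisfies Condition~\ref{cond:armijo}.
\end{lemma}

\begin{proof}
Lipschitz continuity of $\nabla J$ and \eqref{eq:qdelta} give
\begin{equation}\label{eq:descent}
J(T_k(y^k))\le J(y^k)-\delta_k+\tfrac L2\|q^k\|^2\le J(y^k)-\bigl(1-\tfrac L2\tau_k\|D_k(y^k)\|\bigr)\delta_k.
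\end{equation}
So rule (B) is well defined, and \eqref{eq:armijo} holds for all $k$ under both rules.

Let $H:=1+J-\min_\Omega J$. Since $J$ is convex and $S$ is nonempty and bounded, $H$ grows at least linearly on $\Omega$. Since $\nabla J$ grows at most linearly, $\|\nabla J\|\le c_1H$ on $\Omega$ for some $c_1$. Consequently
\[
H(y^{k+1})\le H(T_k(y^k))\bigl(1+c_1\|p^k\|+\tfrac L2\|p^k\|^2\bigr)\le H(y^k)\bigl(1+c_1\|p^k\|+\tfrac L2\|p^k\|^2\bigr).
\]
Thus $\{H(y^k)\}$ is bounded, and so are $\{y^k\}$ and $\{D_k(y^k)\}$. Under rule (B), \eqref{eq:descent} now shows that $\inf_k\tau_k>0$.
\end{proof}

\subsection{Convergence Analysis}

In this subsection Condition~\ref{cond:growth} holds, and $\{y^k\}$ is a perturbed orbit that satisfies Condition~\ref{cond:armijo}. We first find a cluster point in $F$, and then show that the orbit is captured by it.

\begin{proposition}\label{prop:cluster}
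We have $\sum_k\delta_k<\infty$ and $q^k\to0$. Moreover, $\{y^k\}$ has a cluster point in $F$.
\end{proposition}

\begin{proof}
The closed convex hull of $\{y^k\}$ has a compact convex neighborhood $K\subseteq U$. Let $G=\max_K\|\nabla J\|$. For large $k$ the point $T_k(y^k)=y^{k+1}-p^k$ lies in $K$, and \eqref{eq:armijo} yields
\[
J(y^{k+1})\le J(y^k)-\sigma\delta_k+G\|p^k\|.
\]
As $J$ is bounded on $K$, it follows that $\sum_k\delta_k<\infty$.

The matrices $D_k(y^k)$ are bounded, so \eqref{eq:qdelta} gives $q^k\to0$ and $\sum_k\tau_k(\|q^k\|/\tau_k)^2<\infty$. Because $\sum_k\tau_k=\infty$, there is a subsequence along which $\|q^k\|/\tau_k\to0$ and $y^k\to\bar x\in\Theta$. By Lemma~\ref{lem:GB},
\[
\bigl\|P_\Omega\bigl(y^k-\bar\tau D_k(y^k)\nabla J(y^k)\bigr)-y^k\bigr\|\le\bar\tau\|q^k\|/\tau_k.
\]
In the limit, $\bar x=P_\Omega(\bar x-\bar\tau D(\bar x)\nabla J(\bar x))$, that is, $\bar x\in F$.
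\end{proof}

Fix such a cluster point $\bar x$. For each $j\le r$, apply Lemma~\ref{lem:psi} to $d_j$ at $\bar x_j$. This gives intervals $N_j$ and functions $\psi_{j,\eps}$, and we take a common constant $M\ge1$. Choose $R,c_0>0$ so that every point $x$ of
\[
X:=\{x\in\Omega\mid\|x-\bar x\|\le2R\}
\]
lies in $U$, has $x_j\in N_j$ for all $j\le r$, and satisfies
\begin{equation}\label{eq:sign}
\partial_jJ(x)\operatorname{sgn}\partial_jJ(\bar x)\ge c_0\qquad(j\in Z(\bar x)).
\end{equation}
Choose $k_0$ with $\|q^k\|+\|p^k\|\le R$ for $k\ge k_0$. We call $k$ a \emph{near} index if $k\ge k_0$ and $\|y^k-\bar x\|\le R$. In that case $y^k$, $T_k(y^k)$ and $y^{k+1}$ all belong to $X$.

The next proposition shows that the method pushes each locked coordinate away from the boundary. The descent gained in this way bounds the amount by which $J(y^k)$ can lie below $J(\bar x)$.

\begin{proposition}\label{prop:locked}
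There are $c>0$ and $c_2\ge0$ such that, for every near index $k$ and every $j\in Z(\bar x)$,
\begin{gather}
|T_k(y^k)_j-\bar x_j|\ge(1+c\tau_k)\,|y^k_j-\bar x_j|,\label{eq:repel}\\
c^2\tau_k\bigl(|y^k_j-\bar x_j|+\eps_k\bigr)\le\delta_k,\label{eq:pay}
\end{gather}
and such that, for every near index $k$,
\begin{equation}\label{eq:deficit}
\tau_k\bigl(J(\bar x)-J(y^k)\bigr)\le c_2\delta_k.
\end{equation}
\end{proposition}

\begin{proof}
Let $j\in Z(\bar x)$. By \eqref{eq:sign}, the $j$th coordinate of the step points away from the endpoint $\bar x_j$. It does not reach another endpoint of $I_j$, because $T_k(y^k)_j\in N_j$. So the projection leaves this coordinate unchanged, and
\[
|T_k(y^k)_j-\bar x_j|=|y^k_j-\bar x_j|+|q^k_j|,\qquad
|q^k_j|=\tau_k\bigl(d_j(y^k_j)+\eps_k\bigr)|\partial_jJ(y^k)|.
\]
With $c:=c_0/M$, \eqref{eq:linear} and \eqref{eq:sign} give $|q^k_j|\ge c\tau_k(|y^k_j-\bar x_j|+\eps_k)$. This proves \eqref{eq:repel}. Every block contributes a nonnegative amount to $\delta_k$, so
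\[
\delta_k\ge|\partial_jJ(y^k)|\,|q^k_j|\ge c\,|q^k_j|,
\]
which proves \eqref{eq:pay}. Inserting \eqref{eq:pay} into \eqref{eq:face} gives \eqref{eq:deficit} with $c_2=c^{-2}\sum_{j\in Z(\bar x)}|\partial_jJ(\bar x)|$.
\end{proof}

Now define, for $x\in X$,
\[
V_k(x):=\sum_{j=1}^r\psi_{j,\eps_k}(x_j)+\tfrac12\|x_C-\bar x_C\|^2.
\]
By Lemma~\ref{lem:psi}(i), there are $\kappa,M'>0$, independent of $k$, such that $V_k$ is $M'$-Lipschitz on $X$ and
\begin{equation}\label{eq:Vbounds}
\kappa\|x-\bar x\|^2\le V_k(x)\le M'\|x-\bar x\|\qquad(x\in X).
\end{equation}
These functions satisfy a local quasi-Fej\'er inequality.

\begin{proposition}\label{prop:fejer}
There is a summable sequence $\gamma_k\ge0$ such that, for every near index $k$,
\begin{equation}\label{eq:fejer}
V_{k+1}(y^{k+1})\le V_k(y^k)-\tau_k|J(y^k)-J(\bar x)|+\gamma_k.
\end{equation}
\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:proj} with $y=y^k$ and $x=\bar x$. We claim that, in the step from $y^k$ to $T_k(y^k)$, the term of $V_k$ belonging to a block $B$ increases by at most
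\[
\tau_k\ip{g_B}{\bar x_B-y_B}+(1+M)\tau_k\delta_B.
\]
For $B=C$ the increase is $\ip{q_B}{y_B-\bar x_B}+\frac12\|q_B\|^2$, and \eqref{eq:proj1} applies. For $B=I_j$ with $\lambda_B>0$, combine Lemma~\ref{lem:psi}(ii) with \eqref{eq:proj1} and \eqref{eq:proj2}. For $B=I_j$ with $\lambda_B=0$, we have $q_B=0$, and $y_B=\bar x_B$ by \eqref{eq:linear}, so both quantities vanish. This proves the claim.

Summing over the blocks and using convexity, we obtain
\[
V_k(T_k(y^k))-V_k(y^k)\le\tau_k\bigl(J(\bar x)-J(y^k)\bigr)+(1+M)\bar\tau\delta_k.
\]
By \eqref{eq:deficit} and the identity $\xi=-|\xi|+2\max\{\xi,0\}$, the first term on the right is at most $-\tau_k|J(y^k)-J(\bar x)|+2c_2\delta_k$. Hence \eqref{eq:fejer} holds with
\[
\gamma_k:=\bigl(2c_2+(1+M)\bar\tau\bigr)\delta_k+M'\|p^k\|+\max_X|V_{k+1}-V_k|.
\]
The three terms are summable by Proposition~\ref{prop:cluster}, by \eqref{eq:orbit} and by Lemma~\ref{lem:psi}(iii), respectively.
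\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{thm:main}
Let Condition~\ref{cond:growth} hold. Then every perturbed orbit that satisfies Condition~\ref{cond:armijo} converges to a point $\bar x\in F$, and
\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\tau_k|J(y^k)-J(\bar x)|<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar x$ be as above and let $0<\eta\le R$. Since $\bar x$ is a cluster point, there is $k_1\ge k_0$ with
\[
\|y^{k_1}-\bar x\|\le\eta,\qquad M'\|y^{k_1}-\bar x\|+\sum_{k\ge k_1}\gamma_k\le\kappa\eta^2.
\]
Suppose that $k_1,\dots,k$ are near indices. Then $y^{k+1}\in X$, and \eqref{eq:Vbounds} and \eqref{eq:fejer} give
\[
\kappa\|y^{k+1}-\bar x\|^2\le V_{k+1}(y^{k+1})\le V_{k_1}(y^{k_1})+\sum_{l\ge k_1}\gamma_l\le\kappa\eta^2.
\]
So $k+1$ is near as well. By induction, $\|y^k-\bar x\|\le\eta$ for all $k\ge k_1$. As $\eta$ was arbitrary, $y^k\to\bar x$. Summing \eqref{eq:fejer} over $k\ge k_1$ yields \eqref{eq:rate}.
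\end{proof}

It remains to decide whether the limit is optimal. For this purpose, call a sequence $\rho_k\in(0,1]$ \emph{subexponential} if
\begin{equation}\label{eq:subexp}
\liminf_{k\to\infty}\frac{\sum_{l<k}\log(1/\rho_l)}{\sum_{l<k}\tau_l}=0.
\end{equation}
When $\inf_k\tau_k>0$, every sequence with $\rho_k\to1$ is subexponential.

\begin{theorem}\label{thm:opt}
In Theorem~\ref{thm:main}, an index $j\le r$ is not locked at the limit $\bar x$ if one of the following holds.
\begin{description}
\item[(a)] The profile $d_j$ has no zero.
\item[(b)] $\sum_k\tau_k\eps_k=\infty$.
\item[(c)] For some subexponential $\{\rho_k\}$, every zero $\bar t$ of $d_j$ and all large $k$,
\[
|y^{k+1}_j-\bar t|\ge\rho_k\,|T_k(y^k)_j-\bar t|>0.
\]
\end{description}
In particular, $\bar x\in S$ if each $j\le r$ satisfies one of these.
\end{theorem}

\begin{proof}
Suppose that $j\in Z(\bar x)$. Then $d_j(\bar x_j)=0$, so (a) fails. All large indices are near, so \eqref{eq:pay} and $\sum_k\delta_k<\infty$ show that (b) fails.

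Assume (c), and put $u_k=|y^k_j-\bar x_j|$. For large $k$ we have $u_k>0$ and, by \eqref{eq:repel},
\[
u_{k+1}\ge\rho_k(1+c\tau_k)u_k\ge\rho_ke^{c'\tau_k}u_k,\qquad c':=\frac{\log(1+c\bar\tau)}{\bar\tau}>0.
\]
Thus $\log u_k\ge c'\sum_{l<k}\tau_l-\sum_{l<k}\log(1/\rho_l)-O(1)$. By \eqref{eq:subexp} and $\sum_k\tau_k=\infty$, the right-hand side is unbounded above. This contradicts $u_k\to0$. The last assertion follows from \eqref{eq:face}.
\end{proof}

The results of \cite{JCJ} correspond to $r=0$. Indeed, the sequences of \cite[Theorem 3.2]{JCJ} satisfy
\[
x^{k+1}=P_\Omega\bigl(x^k-\tau_k\nabla J(x^k)+\tau_k\theta^k+e^k\bigr).
\]
Under \eqref{eq:theta} they are perturbed orbits of the unscaled method, and Lemma~\ref{lem:verify} applies with rule (A). Theorem 4.1 of \cite{JCJ} is proved there by reduction to this case.

\subsection{Necessity of the Growth Condition}

Every profile on $[0,\infty)$ that violates Condition~\ref{cond:growth} admits a divergent orbit. The perturbations in the following construction only move the iterates away from the boundary, so a safeguard such as Theorem~\ref{thm:opt}(c) cannot prevent the divergence.

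\begin{theorem}\label{thm:div}
There is a convex function $J:\R^3\to\R$, with a $2$-Lipschitz gradient and a nonempty compact set of minimizers on $\Omega=\R^3_+$, that has the following property. Let $d$ be any profile on $[0,\infty)$ with $\liminf_{t\downarrow0}d(t)/t=0$. Let $D(x)=\diag\{d(x_j)\}$ and $\eps_k\equiv0$, and let the stepsizes be positive with $\sum_k\tau_k=\infty$ and $\tau_k\max_{[0,7]}d\le\frac12$. Then there is a divergent perturbed orbit that satisfies Condition~\ref{cond:armijo} and has $y^k>0$ and $p^k\ge0$ for all $k$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the objective.} Let $Q=\{(\alpha,\omega)\mid\alpha\le-\omega^2/2\}$ and
\[
h(x):=\max_{w\in Q}\bigl(\ip wx-\tfrac12\|w\|^2\bigr)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,Q)^2,\qquad x\in\R^2.
\]
The function $h$ is convex and nonnegative, and $\nabla h=P_Q$ is $1$-Lipschitz. It vanishes exactly where $P_Q(x)=0$, that is, on $[0,\infty)\times\{0\}$.

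Let $u\le5$, $0\le z\le1$ and $(\alpha,\omega)=P_Q(u,z)$. The optimality conditions for the projection are
\[
(u,z)=(\alpha,\omega)+\ell(1,\omega),\qquad\ell\ge0,\qquad\ell(\alpha+\omega^2/2)=0.
\]
Thus $\omega=z/(1+\ell)$ and $\alpha\le\min\{u,-\omega^2/2\}$. Either $\ell=0$ and $\alpha=u$, or $\alpha=-\omega^2/2$ and $\ell=u+\omega^2/2\le6$. Therefore
\begin{equation}\label{eq:h}
\frac z7\le\partial_2h(u,z)\le z,\qquad
\min\Bigl\{u,-\frac{z^2}2\Bigr\}\le\partial_1h(u,z)\le\min\Bigl\{u,-\frac{z^2}{98}\Bigr\}.
\end{equation}
Define
\[
J(u,z_1,z_2):=h(u-2,z_1)+h(6-u,z_2).
\]
Its gradient is $2$-Lipschitz, and $S=[2,6]\times\{(0,0)\}$.

\textbf{Step 2: unperturbed steps.} Consider a scaled gradient step from a point of $Y:=[1,7]\times(0,1]^2$. By \eqref{eq:h}, $|\partial_uJ|\le1$, so $u$ moves by at most $\frac12$. Also $\partial_uJ\le0$ if $u\le\frac32$, and $\partial_uJ\ge0$ if $u\ge\frac{13}2$. Each $z_l$ is replaced by a number between $z_l/2$ and $z_l-\tau_kd(z_l)z_l/7$. Hence the step stays in $Y$, and the projection is inactive. By \eqref{eq:descent}, the step satisfies \eqref{eq:armijo} with $\sigma=\frac12$. If no perturbations are made from some index on, then $z_1$ and $z_2$ decrease to zero, because $\sum_k\tau_k=\infty$ and $d$ is continuous and positive on $(0,1]$.

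\textbf{Step 3: the orbit.} Choose $t_i\in(0,2^{-i}]$ with $d(t_i)/t_i\le2^{-i}$, and let $\mu=\min_{[1,7]}d>0$. Start anywhere in $Y$ and proceed in stages $i=1,2,\dots$. A stage with odd $i$ has two parts.
\begin{enumerate}
\item Take one or more unperturbed steps, until $z_1,z_2\le t_i/10$. Then raise $z_1$ to $t_i$.
\item As long as $u<5$, take a step and raise $z_1$ back to $t_i$.
\end{enumerate}
During the second part, \eqref{eq:h} gives
\[
\partial_uJ\le-\frac{t_i^2}{98}+\frac{t_i^2}{200}\le-\frac{t_i^2}{200}.
\]
So each step increases $u$ by at least $\tau_k\mu t_i^2/200$. As $u$ stays in $[1,7]$, the stepsizes used in this part sum to at most $1200/(\mu t_i^2)$, and the part ends after finitely many steps. Each of its perturbations has size at most $\tau_kd(t_i)t_i$. The perturbations of stage $i$ therefore have total size at most
\[
t_i+\frac{1200}{\mu}\,\frac{d(t_i)}{t_i}\le\Bigl(1+\frac{1200}\mu\Bigr)2^{-i}.
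\]
For even $i$, exchange the roles of $z_1$ and $z_2$, and continue the second part as long as $u>3$. The same estimates hold, with $u$ decreasing.

The perturbations are nonnegative and summable, and the orbit stays in $Y$. Odd stages end with $u\ge5$ and even stages end with $u\le3$, so the orbit diverges.
\end{proof}

\section{Bounded Perturbation Resilience of PSG Methods}\label{sec:bpr}

We now apply Section~\ref{sec:conv} to the perturbations used in superiorization.

\subsection{Bounded Perturbation Resilience}

As in \cite{CDH,JCJ}, \emph{bounded perturbations} are vectors $\beta_kv^k$ such that $\{v^k\}$ is bounded, $\beta_k\ge0$ and $\sum_k\beta_k<\infty$. They are applied before each step:
\begin{equation}\label{eq:inner}
y^k=x^k+\beta_kv^k\in\Theta,\qquad x^{k+1}=T_k(y^k).
\end{equation}
For degenerate scalings, convergence and optimality of the limit have to be distinguished.

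\begin{definition}
The method is \emph{convergent under bounded perturbations} if every sequence $\{x^k\}$ generated by \eqref{eq:inner} converges. It is \emph{bounded perturbation resilient} if every such sequence converges to a point of $S$.
\end{definition}

All our counterexamples use strictly positive iterates. They remain valid if, as is customary for EM, only positive vectors are admitted.

In \eqref{eq:inner}, $\{y^k\}$ is a perturbed orbit with $p^k=\beta_{k+1}v^{k+1}$, and $x^k-y^k\to0$. Conversely, every perturbed orbit arises in this way.

\subsection{The Resilience of PSG Methods}

The following theorem is the counterpart of \cite[Theorem 4.1]{JCJ} without \eqref{eq:theta}, without strong convexity and without boundedness of $\Omega$.

\begin{theorem}\label{thm:bpr}
Let Condition~\ref{cond:growth} hold. Suppose that $\nabla J$ is Lipschitz on $\Omega\subseteq U$, that $S$ is nonempty and bounded, and that the stepsizes obey rule (A) or (B) of Lemma~\ref{lem:verify}. Then every sequence generated by \eqref{eq:inner} converges to a point of $F$. The limit lies in $S$ if each $j\le r$ satisfies (a), (b) or (c) of Theorem~\ref{thm:opt}. In particular, the method is bounded perturbation resilient if the profiles have no zeros, or if $\sum_k\tau_k\eps_k=\infty$.
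\end{theorem}

\begin{proof}
By Lemma~\ref{lem:verify}, the perturbed orbit $\{y^k\}$ satisfies Condition~\ref{cond:armijo}. Apply Theorems~\ref{thm:main} and~\ref{thm:opt}.
\end{proof}

Together with Theorem~\ref{thm:div}, this classifies all profiles on the half-line.

\begin{corollary}\label{cor:class}
Let $d$ be a profile on $[0,\infty)$, and consider \eqref{eq:psg} on $\R^n_+$ with $D(x)=\diag\{d(x_j)\}$. Let $n$ be arbitrary, and let $J$ and the stepsizes range over those allowed in Theorem~\ref{thm:bpr}.
\begin{description}
\item[(i)] The method is always convergent under bounded perturbations if and only if $\liminf_{t\downarrow0}d(t)/t>0$.
\item[(ii)] It is always bounded perturbation resilient if and only if $d(0)>0$.
\end{description}
\end{corollary}

\begin{proof}
Only the necessity in (ii) remains. Let $d(0)=0$, $n=1$ and $J(x)=\frac12(x-1)^2$. Take a constant stepsize $\tau$ with $\tau\max_{[0,1]}d\le1$. Choose $y^k\in(0,1]$ with $\sum_k(y^k+d(y^k))<\infty$. Then $|y^{k+1}-T_k(y^k)|\le y^{k+1}+y^k+\tau d(y^k)$. So $\{y^k\}$ is a perturbed orbit, and its limit $0$ is not in $S$.
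\end{proof}

Because the stepsizes may tend to zero, incremental methods such as RAMLA \cite{BDP} are covered too. The next corollary may be compared with \cite{Helou}, where the iterates of methods of this type are shown to converge under strict convexity.

\begin{corollary}
Let $\Omega=\R^n_+$, $D(x)=\diag\{x_j/\hat s_j\}$ and $J=J_1+\dots+J_N$, where each $\nabla J_l$ is locally Lipschitz on $U$. Let $\tau_k>0$, $\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$. Given bounded perturbations, set
\[
y^{k,0}=x^k+\beta_kv^k,\qquad y^{k,l}=y^{k,l-1}-\tau_kD(y^{k,l-1})\nabla J_l(y^{k,l-1}),\qquad x^{k+1}=y^{k,N}.
\]
If all $y^{k,l}$ are positive and lie in a compact subset of $\Theta$, then $\{x^k\}$ converges. The limit is in $S$ if $y^{k+1,0}\ge\rho_kx^{k+1}$ for a subexponential $\{\rho_k\}$, and in particular if there are no perturbations.
\end{corollary}

\begin{proof}
Put $y^k=y^{k,0}$ and $\eps_k\equiv0$. Since $y^{k,l}-y^k=O(\tau_k)$, for large $k$ we have
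\[
x^{k+1}_j=y^k_j\prod_{l=1}^N\Bigl(1-\frac{\tau_k}{\hat s_j}\partial_jJ_l(y^{k,l-1})\Bigr)=T_k(y^k)_j\bigl(1+O(\tau_k^2)\bigr).
\]
So $\{y^k\}$ is a perturbed orbit. As $\tau_k\to0$, the estimate \eqref{eq:descent} with a local Lipschitz constant gives \eqref{eq:armijo} for large $k$. Apply Theorem~\ref{thm:main}, and then Theorem~\ref{thm:opt}(c) with the subexponential sequence $\rho_ke^{-c_3\tau_k^2}$ for a large constant $c_3$.
\end{proof}

\subsection{The Resilience of the EM Algorithm}

We return to the setting of Subsection~\ref{sec:emdef}, where \eqref{eq:inner} reads
\begin{equation}\label{eq:emiter}
y^k=x^k+\beta_kv^k\in\Theta,\qquad x^{k+1}=E_{\eps_k}(y^k).
\end{equation}
The requirement $y^k\in\Theta$ says only that $y^k\ge0$ and that the EM step at $y^k$ is defined. For $\eps_k\equiv0$ this is the superiorized EM algorithm. Lemma~\ref{lem:verify} does not apply to $\JKL$, so we verify Condition~\ref{cond:armijo} directly.

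\begin{lemma}\label{lem:em}
Every sequence $\{y^k\}$ generated by \eqref{eq:emiter} satisfies Condition~\ref{cond:armijo}.
\end{lemma}

\begin{proof}
Write $J=\JKL$ and $s=(s_1,\dots,s_n)$. In this proof $i$ ranges over the indices with $b_i>0$.

\textbf{Step 1: compactness.} Let $\alpha>0$ be the smallest nonzero entry of $A\diag\{1/s_j\}$. Keeping only the $i$th term of each $f_j$, we find for $y\in\Theta$ that
\[
\ip{a^i}{E(y)}\ge\sum_ja^i_jy_j\,\frac{a^i_jb_i}{s_j\ip{a^i}{y}}\ge\alpha b_i.
\]
Since $\partial_jJ\le s_j$, it follows that
\begin{equation}\label{eq:emlower}
\ip{a^i}{E_\eps(y)}\ge\alpha b_i-\eps\ip{a^i}{s}.
\end{equation}
Hence $\ip{a^i}{y^k}\ge\alpha b_i/2$ for large $k$. Thus $\inf_k\ip{a^i}{y^k}>0$, and $\{\nabla J(y^k)\}$ is bounded. The vectors $E(y^k)\ge0$ are bounded because $\ip{s}{E(y)}=\sum_ib_i$. So $\{y^k\}$ is bounded, and its closure lies in $\Theta$.

\textbf{Step 2: descent.} For $y\in\Theta$ and $\eps\ge0$, let $q=E_\eps(y)-y$ and $\delta=-\ip{\nabla J(y)}{q}\ge0$. Both depend continuously on $(y,\eps)$. By Step 1, a finite covering argument and $\eps_k\to0$, it suffices to prove the following: for each $z\in\Theta$ there is $\sigma>0$ such that $J(y+q)\le J(y)-\sigma\delta$ for all $(y,\eps)$ close to $(z,0)$.

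Suppose first that $E(z)\ne z$. We recall the classical descent estimate for EM. By concavity of the logarithm,
\[
\log\frac{\ip{a^i}{E(z)}}{\ip{a^i}{z}}\ge\sum_{j:\,a^i_j>0}\frac{a^i_jz_j}{\ip{a^i}{z}}\log f_j(z).
\]
Multiplying by $b_i$ and summing gives, with $0\log0=0$,
\[
J(E(z))-J(z)\le\sum_js_jz_j\bigl(f_j(z)-1-f_j(z)\log f_j(z)\bigr)<0.
\]
The claim follows by continuity, with a small $\sigma$.

Suppose now that $E(z)=z$, so that $f_j(z)=1$ whenever $z_j>0$. For $\xi\in\R^n$ and $w=D(z)^{1/2}\xi$, the Cauchy--Schwarz inequality gives $\ip{a^i}{w}^2\le\ip{a^i}{z}\sum_{j:\,z_j>0}a^i_j\xi_j^2/s_j$. Therefore
\[
\ip{\nabla^2J(z)w}{w}=\sum_i\frac{b_i\ip{a^i}{w}^2}{\ip{a^i}{z}^2}\le\sum_{j:\,z_j>0}f_j(z)\xi_j^2\le\|\xi\|^2.
\]
Let $\Delta=D(y)+\eps I$. If $(y,\eps)$ is close to $(z,0)$, then $q$ is small, and by continuity $\|\Delta^{1/2}\nabla^2J(x)\Delta^{1/2}\|\le\frac32$ for all $x$ on the segment from $y$ to $y+q$. By \eqref{eq:proj2}, we can write $q=\Delta^{1/2}\xi$ with $\|\xi\|^2\le\delta$. Taylor's formula now gives $J(y+q)\le J(y)-\delta+\frac34\delta$, which is the claim with $\sigma=\frac14$.
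\end{proof}

By \eqref{eq:emlower}, $E_\eps$ maps $\Theta$ into itself for all small $\eps\ge0$. So, for small $\eps_0$, the requirement $y^k\in\Theta$ in \eqref{eq:emiter} can always be met by shortening the perturbation. We can now describe the behavior of the perturbed EM algorithm.

\begin{theorem}\label{thm:em}
Let $(A,b)$ be as in Subsection~\ref{sec:emdef}.
\begin{description}
\item[(i)] Every sequence $\{x^k\}$ generated by \eqref{eq:emiter} converges to a fixed point $\bar x$ of $E$. This point minimizes $\JKL$ among the nonnegative vectors that vanish wherever $\bar x$ does, and
\[
\sum_{k=0}^\infty|\JKL(y^k)-\JKL(\bar x)|<\infty.
\]
\item[(ii)] Let $\eps_k\equiv0$ and fix numbers $\rho_k\in(0,1]$. Consider the sequences \eqref{eq:emiter} with $y^0>0$ and $y^{k+1}\ge\rho_kx^{k+1}$ for all $k$. All of them converge to minimizers, for every $(A,b)$, if and only if
\begin{equation}\label{eq:rho}
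\limsup_{k\to\infty}(\rho_0\rho_1\cdots\rho_{k-1})^{1/k}=1.
\end{equation}
\item[(iii)] Fix the shifts $\eps_k$. The method \eqref{eq:emiter} is bounded perturbation resilient for every $(A,b)$ if and only if $\sum_k\eps_k=\infty$. In particular, the unmodified EM algorithm is not.
\end{description}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:em}, Theorem~\ref{thm:main} and \eqref{eq:face}. Sufficiency in (iii) is Theorem~\ref{thm:opt}(b).

For sufficiency in (ii), note that \eqref{eq:rho} is \eqref{eq:subexp} with $\tau_k\equiv1$. If $j$ were locked at the limit, then $f_j(\bar x)>1$, so $f_j$ would be positive on all of $\Theta$. By induction, $y^k_j>0$ and $x^{k+1}_j>0$ for all $k$. This contradicts Theorem~\ref{thm:opt}(c).

For both necessity statements, let $0<\eta<1$ and
\[
A=\frac12\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.
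\]
The unique minimizer is $(1,1)$. The map $E$ sends the segment $\Sigma=\{y\ge0\mid y_1+y_2=2\}$ into itself. On $\Sigma$ we have $\ip{a^i}{y}\ge1-\eta$, so $\nabla\JKL$ is bounded there and
\begin{equation}\label{eq:slow}
E(y)_2\le y_2/(1-\eta).
\end{equation}

If \eqref{eq:rho} fails, choose $\eta$ so that $1-\eta$ exceeds the upper limit in \eqref{eq:rho}. Start from $y^0=x^0=(1,1)$, and let $y^{k+1}$ be the point of $\Sigma$ with $y^{k+1}_2=\rho_kx^{k+1}_2$. Then $y^{k+1}\ge\rho_kx^{k+1}$, and \eqref{eq:slow} gives
\[
x^{k+1}_2\le\rho_0\cdots\rho_{k-1}\,(1-\eta)^{-k-1}.
\]
These numbers are summable by the root test. Since $\|y^{k+1}-x^{k+1}\|\le\sqrt2\,x^{k+1}_2$, the perturbations are summable, and $x^k\to(2,0)\notin S$.

If $\sum_k\eps_k<\infty$, take $y^k=(2-2^{-k},2^{-k})$ and $x^0=y^0$. By \eqref{eq:Eeps} and \eqref{eq:slow}, $x^{k+1}=(2,0)+O(2^{-k}+\eps_k)$. Again the perturbations $y^k-x^k$ are summable, and $x^k\to(2,0)\notin S$.
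\end{proof}

For superiorization, part (ii) gives a simple rule. Keep the iterates positive, and do not let the $k$th perturbation remove more than a fraction $1-\rho_k$ of any pixel value, where $\rho_k\to1$ arbitrarily slowly. Then the superiorized EM algorithm converges to a maximum likelihood image. Retaining a fixed fraction, such as one half, guarantees convergence but not optimality.

\begin{thebibliography}{99}

\bibitem{ABB} F. Alvarez, J. Bolte and O. Brahic, Hessian Riemannian gradient flows in convex programming, \emph{SIAM J. Control Optim.} 43 (2004), 477--501.

\bibitem{BDP} J. Browne and A. R. De Pierro, A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography, \emph{IEEE Trans. Med. Imaging} 15 (1996), 687--699.

\bibitem{CDH} Y. Censor, R. Davidi and G. T. Herman, Perturbation resilience and superiorization of iterative algorithms, \emph{Inverse Problems} 26 (2010), 065008.

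\bibitem{ChenSo} H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035 (2026).

\bibitem{Combettes} P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 115--152.

\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady, Information geometry and alternating minimization procedures, \emph{Statistics and Decisions}, Supplement 1 (1984), 205--237.

\bibitem{Eckstein} J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms, \emph{Math. Program.} 83 (1998), 113--123.

\bibitem{Eggermont} P. P. B. Eggermont, Multiplicative iterative algorithms for convex programming, \emph{Linear Algebra Appl.} 130 (1990), 25--42.

\bibitem{FH} J. A. Fessler and A. O. Hero, Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms, \emph{IEEE Trans. Image Process.} 4 (1995), 1417--1429.

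\bibitem{GB} E. M. Gafni and D. P. Bertsekas, Two-metric projection methods for constrained optimization, \emph{SIAM J. Control Optim.} 22 (1984), 936--964.

\bibitem{GCG} Y. Guo, W. Cui and Y. Guo, Perturbation resilience of proximal gradient algorithm for composite objectives, \emph{J. Nonlinear Sci. Appl.} 10 (2017), 5566--5575.

\bibitem{Helou} E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, \'A. R. De Pierro, M. Jiang and H. H.-S. Lu, String-averaging expectation-maximization for maximum likelihood estimation in emission tomography, \emph{Inverse Problems} 30 (2014), 055003.

\bibitem{HZM} E. S. Helou, M. V. W. Zibetti and E. X. Miqueles, Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction, \emph{Inverse Problems} 33 (2017), 044010.

\bibitem{HGDC} G. T. Herman, E. Gardu\~no, R. Davidi and Y. Censor, Superiorization: an optimization heuristic for medical physics, \emph{Med. Phys.} 39 (2012), 5532--5546.

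\bibitem{JCJ} W. Jin, Y. Censor and M. Jiang, Bounded perturbation resilience of projected scaled gradient methods, \emph{Comput. Optim. Appl.} 63 (2016), 365--392; arXiv:1507.07302.

\bibitem{LZ} S. Luo and T. Zhou, Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT), \emph{Inverse Probl. Imaging} 8 (2014), 223--246; numbering as in arXiv:1209.6116.

\bibitem{VSK} Y. Vardi, L. A. Shepp and L. Kaufman, A statistical model for positron emission tomography, \emph{J. Amer. Statist. Assoc.} 80 (1985), 8--20.

\bibitem{Xu} H.-K. Xu, Bounded perturbation resilience and superiorization techniques for the projected scaled gradient method, \emph{Inverse Problems} 33 (2017), 044008.

\end{thebibliography}
\end{document}
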